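# The self-excited Ising game simulates asynchronous automata on suitable graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Ising game with activity spillover, in which a change of strategy raises the revision rates of neighbouring agents. On a complete graph this mechanism does not move the equilibria. We prove that on specially constructed graphs of bounded degree it is universal, although all agents are identical and all couplings are equal and ferromagnetic. The temperature is low, and the spillover is weak, has long memory and is tuned to the temperature. In zero field the game then simulates any prescribed asynchronous cellular automaton, with arbitrarily sparse faults, uniformly in time and system size. With a field of the order of the temperature, we obtain graphs on which almost all agents play the inferior strategy in the long run, and periodic graphs on which the ferromagnet has checkerboard order.

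## 1 Introduction

A coordination game with logit noise and Poisson revision times is the Glauber dynamics of an Ising ferromagnet. Its long-run law is the Gibbs measure, so at low noise it selects the risk-dominant strategy [3]. This conclusion is known to depend on the revision process, for example when agents revise simultaneously [4, 5].

Antonov, Leonidov and Semenov [1] proposed a revision process of Hawkes type [6], in which each flip temporarily speeds up the clocks of the neighbours. Agents still revise one at a time with the same choice rule, and a clock does not register the direction of a flip. Their motivation was that a game might behave quite differently from a spin system. On the complete graph, however, they found the usual Curie–Weiss equilibria. Their sequel [2] found that the exponent of the long-time transition rate is also unchanged, and left other topologies for future work.

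We show that on suitable graphs spillover can produce any local asynchronous dynamics. An agent whose neighbours are evenly divided flips often, and so speeds up a nearby clique. When the clique changes sign, that agent calms down, and the change is hard to undo. The clocks thus act as a Maxwell demon, from which we build logic gates.

The closest result is due to Stahl, Lake and Khemani [7]. They approximate the rates of arbitrary probabilistic automata using specially designed multi-spin Hamiltonians, together with two heat baths or a periodic drive. Their leader and follower spins play the same role as the masters and buffers below. Here there is one temperature, one ferromagnetic pair coupling and no external drive. We also bound the joint probability of faults, which allows stability theorems such as Toom's [8] to be transferred to the game. The ability of irreversible automata to sustain phases forbidden in equilibrium was stressed in [9].

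Section 2 describes the game, the results and the graph. Section 3 bounds the revision rates. Section 4 analyses transitions between metastable states and proves the main theorem. Section 5 derives the long-time consequences, and Section 6 concludes.

## 2 Self-excited Ising game on a graph

### 2.1 Game description

Agents occupy the vertices of a finite simple graph. Agent $i$ plays $s_i=\pm1$ and flips at rate $\lambda_i\gamma_i$, where

$$\gamma_i=\frac12\Big[1-s_i\tanh\beta\Big(J\sum_{j\sim i}s_j+h\Big)\Big],\qquad \lambda_i(t)=1+\sum_{j\sim i}S_j(t-),\qquad S_j(t)=\mu\sum_{t_j\le t}e^{-b(t-t_j)}. \tag{1}$$

The last sum runs over the flip times of $j$ after time $0$, and $J>0$. This is the model of [1], with base rate one and an optional uniform field $h\ge0$. We call $\lambda_i$ the *clock* of $i$ and $\sum_{j\sim i}s_j$ its *local field*. Put

$$\varepsilon=e^{-2\beta J},\qquad \theta=2\beta h .$$

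We keep $\theta$ fixed and take $\varepsilon$ small. The Gibbs weight is $\varepsilon^{E}e^{\theta\#\{i:\,s_i=+1\}}$, where the *energy* $E$ counts edges with unequal endpoints.

### 2.2 Main results

A *rule of range $k$* consists of a finite set $\mathcal X$ of sites, input sets $I_x\ni x$, and functions $F_x:\{\pm1\}^{I_x}\to\{\pm1\}$. Each input set has at most $k$ sites, and each site lies in at most $k$ input sets. The rule is *odd* if $F_x(-\eta)=-F_x(\eta)$.

Its asynchronous automaton has a time step $\tau$ and update probabilities $p_\pm$. With independent uniform variables $U_x(t)$, it evolves by

$$\eta_x(t+\tau)=\begin{cases}F_x(\eta(t))&\text{if }U_x(t)\le p_{-\eta_x(t)},\\ \eta_x(t)&\text{otherwise.}\end{cases}\tag{2}$$

**Theorem.** *Fix $k\ge2$ and $\theta\ge0$. There are constants $0<a_1<a_2$ and $c>0$, and a construction assigning a simple graph $G_F$ to every odd rule $F$ of range $k$. The agents form groups of size bounded in terms of $k$, one for each site. Groups $x,y$ are adjacent only if $x\in I_y$ or $y\in I_x$. Group $x$ has a subset $A_x$ containing at least a fraction $1-1/k$ of its agents.*

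*Let $\mu=\varepsilon^{a_1}$ and $b=\varepsilon^{a_2}$. Given $\delta>0$, take an integer $n$ large enough and then $\varepsilon$ small enough. There are $\tau$ and $p_\pm$ with*

$$c\le np_-\le np_+\le2,\qquad p_-\le e^{-\theta}p_+,\qquad p_-=p_+\ \text{ if }\theta=0 .$$

*None of these choices depends on $F$ or on the number of sites. Put $T=n\tau$.*

*For any initial strategies, the game on $G_F$ can be coupled with signs $\eta_x(t)$ and variables $U_x(t)$, $t\in\tau\mathbb N$, and a random set $\mathcal F\subset\mathcal X\times\mathbb N$ of faults, so that:*

1. *The $U_x(t)$ are independent uniform variables, independent of $\eta(t')$ for $t'\le t$.*
2. *$\mathbb P(\mathcal S\subset\mathcal F)\le\delta^{|\mathcal S|}$ for every finite set $\mathcal S$.*
3. *If $(x,\nu)\notin\mathcal F$ and $\nu\ge1$, then (2) holds at $x$ for every step within $[\nu T,(\nu+1)T]$. At the grid times $t$ of this interval, all agents of $A_x$ play $\eta_x(t)$. This also holds for $\nu=0$ if every group starts unanimous.*
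4. *The game is stable: $\sup_{i,t}\mathbb E\lambda_i(t)\le C\mu/b$, where $C$ depends only on $k$ and $\theta$.*

For $\nu\ge1$ the grid $\tau\mathbb N$ may be shifted by any amount in $[0,\tau)$, with the same proof.

In zero field, neither oddness nor the binary alphabet is a restriction. Embed a finite alphabet in $\mathbb F_2^d$ with $d\ge2$. Represent a letter by $2^d$ signs indexed by $\mathbb F_2^d$, and decode it as the sum of the indices carrying $-1$, as in a Hamming syndrome. Reversing all signs preserves the letter. To replace letter $\sigma$ by $\sigma'\ne\sigma$, let the rule reverse only the sign indexed by $\sigma'-\sigma$. This binary rule is odd, and the letters follow the prescribed asynchronous automaton.

**Corollary 1 (the inferior strategy is selected).** *For all $\theta,\delta>0$ there are a connected graph and exponents $a_1<a_2$ with the following property for all small $\varepsilon$. If $\mu=\varepsilon^{a_1}$ and $b=\varepsilon^{a_2}$, then from any initial strategies the expected fraction of agents playing $+1$ is eventually at most $\delta$. If $\mu=0$, the stationary probability that all agents play $+1$ is at least $1-\delta$.*

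**Corollary 2 (checkerboard order).** *Let $\theta\ge0$ and $\delta>0$. There is a $\mathbb Z^2$-periodic graph, with one group per lattice site, with the following property for small $\varepsilon$ and $\mu,b$ as in the theorem. On the torus of side $2N$, start group $x$ unanimously at $(-1)^{x_1+x_2}$. There is $T'>0$ such that, for every $x$ and every $t\in T'\mathbb N$,*

$$\liminf_{N\to\infty}\mathbb P\big(\text{all of }A_x\text{ play }(-1)^{x_1+x_2}\text{ at time }t\big)\ge1-\delta .$$

*The same holds for the opposite checkerboard.*

In the Gibbs measure on these tori, by contrast, all correlations are nonnegative by Griffiths' inequality.

### 2.3 Construction of the graph

A *core* consists of $K$ *plain* agents, $D$ *handles* and $D$ *ports*. The plain agents and handles form a clique. Each port is adjacent to the whole clique and to no other port. The *value* of a core is its sign when it was last unanimous, and $+1$ if it has never been unanimous. A change of value is a *switch*.

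All other agents are *sensors*. A sensor *drives* one core, meaning that it is joined to $w$ of its handles. It *reads* a core with a given weight if it is joined to that many of its ports. No handle or port is used twice, and there are no other edges. The *input* of a sensor is the absolute value of the weighted sum of the values it reads.

A *register* consists of two cores, a *master* $u$ and a *buffer* $u'$. Its *copy sensor* drives $u'$ and reads both cores with weight $W$. The register *agrees* when the two values coincide. Group $x$ contains the following registers, where $m$ is a large integer.

- **A timer $\rho$.** Its master is driven by one sensor, which reads $\rho'$ with weight $6m$. This master is always called *enabled*.
- **A state register $a_x$.** Its master is driven by one sensor, which reads $a_x'$ with weight $8m$ and the buffer $f_x'$ below with weight $m$. It is *enabled* when these two buffers differ.
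- **$4k+1$ computing registers.** Each has a target function $\Phi$ of the buffers $(a_y')_{y\in I_x}$. One register, $f_x$, has $\Phi=F_x$. The others have $\Phi(\eta)=\eta_x$, and their cores form $A_x$.

For a computing register $f$, consider sign patterns $\sigma$ on the buffers $(a_y')_{y\in I_x}$, $f'$ and $\rho'$. Its master is *enabled* at $\sigma$ if $\sigma$ is nonconstant and $\sigma_{f'}\ne\Phi(\sigma)$. This condition is invariant under $\sigma\to-\sigma$.

For each enabled pattern $\sigma$, choose positive integers $c_v$ such that $\sum_vc_v\sigma'_v=0$ exactly when $\sigma'=\pm\sigma$. They exist because the positive vectors orthogonal to a nonconstant $\sigma$ form a nonempty open subset of that hyperplane, which the other hyperplanes cannot cover. Add a sensor that drives $f$ and reads each $v$ with weight $13mc_v$, with an extra $4m$ on $f'$.

The smallest input among the sensors driving an enabled master is therefore $4m$ for a computing register, $6m$ for a timer and $7m$ for a state register. For a disabled master it is at least $9m$.

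We now fix the parameters. The total weight with which non-copy sensors read a buffer is at most $C_km$, for an integer $C_k$ depending only on $k$. Set

$$W=(C_k+9)m,\qquad \kappa=2W,$$

and let $w$ be the least even integer at least $5\sqrt W$. Terms written $O(w)$ have constants depending only on $k$. Choose $m$ so large that they are all less than $m/100$.

Choose an even $D$ larger than the number of sensors in a group, and so large that at most half of the handles and half of the ports are used. Finally put

$$q=400D^2,\quad K=300q,\quad \alpha=\varepsilon^{-\kappa},\quad \ell=\varepsilon^{-q},\quad \mu=\ell^{-3},\quad b=\mu/\alpha .$$

The set $A_x$ contains at least a fraction $8k/(8k+7)$ of its group. From now on, constants $C$ depend only on $k$ and $\theta$, and $\varepsilon$ is sufficiently small.

## 3 Dynamical evolution of the clocks

Since $\mu/b$ is large, the usual stability condition for Hawkes processes fails. We obtain stability from the fact that cores are rarely divided.

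Let $X$ be the sum of the plain spins of a core. Call the core *ordered* if $|X|\ge K/2$, and let $\mathbf 1_{\rm dis}$ indicate that it is not. Every local field in the core is within $3D$ of $X$. In an ordered core, therefore, a flip towards the sign of $X$ has $\gamma_i\ge1/2$, and a flip against it has $\gamma_i\le\ell^{-100}$. Define

$$g(X)=\sum_{|X|/2\le i<K/4}d_i,\qquad d_i=\varepsilon^{-10D(1+\min(i,2D))}.$$

Our choice of $q$ gives $(\alpha\|g\|_\infty)^{10}\le\ell$. Write $\mathcal L$ for the generator.

**Lemma 1.** *Suppose the plain clocks of a core are at most $\Lambda$, and all but one are at least $\Lambda/4$, where $\Lambda\ge1$ is predictable. Then*

$$\mathcal Lg\le\Lambda\big(-\mathbf 1_{\rm dis}+K\|g\|_\infty\ell^{-100}\big).\tag{3}$$

*Given $p$ distinct pairs of such a core and an interval $[i\ell,(i+1)\ell]$, the probability that each core is disordered throughout its interval is at most $(2e^{-\sqrt\ell/2})^p$.*

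*Proof.* The ordered case is immediate. Let $|X|=2i<K/2$. At least $K/4$ plain agents can increase $|X|$.

If $i\le2D$, these flips have $\gamma\ge\varepsilon^{3D}/C$ and decrease $g$ by $d_i$. The others increase $g$ by $\varepsilon^{10D}d_i$. If $i>2D$, the outward flips have $\gamma\ge1/2$, the inward flips have $\gamma\le C\varepsilon^D$, and both change $g$ by $d_i$ in absolute value. In each case $\mathcal Lg\le-\Lambda$.

With $\vartheta=\ell^{-1/2}$ we have $\vartheta K\|g\|_\infty^2\to0$. Hence $\exp(\vartheta g+\vartheta t/2)$ is a supermartingale until the core becomes ordered. Start one such process, normalized to $1$, at the beginning of each interval. They have no common jumps, so their product is a supermartingale. Markov's inequality finishes the proof. ∎

For a core $u$, put $S_u=\sum_{i\in u}S_i$ and $\Lambda_u=1+S_u$. A plain agent $i$ has clock $\Lambda_u-S_i$, so Lemma 1 applies to the game. Call cores and sensors *nodes*. They form a bipartite graph of bounded degree.

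**Lemma 2.** *There are nonnegative adapted variables $Z_v$, indexed by nodes, with $Z_j=S_j$ for sensors and*

$$S_u\le C\alpha^{-2}\Big(Z_u+\sum_{j\sim u}Z_j\Big)+C\mu\tag{4}$$

*for cores. For every finite set $\mathcal S$ of pairs $(v,t)$ with $t\in b^{-1}\mathbb N$,*

$$\mathbb E\exp\sum_{(v,t)\in\mathcal S}Z_v(t)\le e^{C\alpha|\mathcal S|}.\tag{5}$$

*Proof.* Put $V=\alpha^2$. Call a flip in $u$ *corrective* if the core is ordered and the flip is towards the sign of $X$. Between consecutive non-corrective flips each agent flips at most once. Thus an interval with $p$ non-corrective flips contains at most $C(p+1)$ flips.

Let $R_u(t)$ be the sum of $\mu e^{-b(t-t')}$ over the non-corrective flips made at times $t'\le t$ when $VS_u>\sum_{j\sim u}S_j$. Consider the last flip in $u$ at which this inequality failed. The very first flip is such a flip. Since $e^{bt}S_j(t)$ is nondecreasing, the flips preceding it contribute at most $V^{-1}\sum_{j\sim u}S_j(t)$ to $S_u(t)$. Integrating the counting bound against the kernel controls the remaining flips. We obtain

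$$S_u\le V^{-1}\sum_{j\sim u}S_j+C(R_u+\mu).$$

While $VS_u>\sum_{j\sim u}S_j$, all clocks in $u$ are at most $2V\Lambda_u$. So $R_u$ jumps at rate at most $C_1V\Lambda_u(\mathbf 1_{\rm dis}+\ell^{-100})$. Define

$$Z_u=V(R_u+2C_1\mu Vg).$$

Then (4) holds. By (3), the terms containing $\mathbf 1_{\rm dis}$ in the drift of $Z_u$ total at most $-C_1\mu V^2\Lambda_u\mathbf 1_{\rm dis}$.

The jumps of $Z_u$ have size at most $C\mu V^2\|g\|_\infty$ and total rate at most $CV\Lambda_u(\mathbf 1_{\rm dis}+\ell^{-100})$. As $\mu V^3\|g\|_\infty^2\to0$, the negative term absorbs the second-order contribution of the disordered states. For $0\le\vartheta\le6$ this gives

$$e^{-\vartheta Z_u}\mathcal Le^{\vartheta Z_u}\le\vartheta\big(-bZ_u+b+\mu\ell^{-98}\Lambda_u\big).$$

For a sensor, the corresponding bound is $\vartheta(-bZ_j+2\mu(1+\sum_{u\sim j}S_u))$. Substituting (4), we get for every node

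$$e^{-\vartheta Z_v}\mathcal Le^{\vartheta Z_v}\le\vartheta b\Big(-Z_v+C\alpha+C\alpha^{-1}\sum_{d(v,v')\le2}Z_{v'}\Big).\tag{6}$$

Choose a constant $\omega>0$ with $\sum_{v'}\omega^{d(v,v')}\le2$, and put

$$\vartheta_v(t)=\sum_{(v',t')\in\mathcal S,\ t'>t}\omega^{d(v,v')}e^{-b(t'-t)/2}.$$

These weights are at most $6$ and are comparable at nearby nodes. They grow at relative rate $b/2$, and $\vartheta_v$ drops by at least $1$ at each $(v,t)\in\mathcal S$. Different $Z_v$ never jump together. Hence (6) shows that

$$\exp\Big[\sum_v\vartheta_v(t)Z_v(t)+\sum_{(v,t')\in\mathcal S,\ t'\le t}Z_v(t')-C\alpha b\int_0^t\sum_v\vartheta_v\Big]$$

is a nonnegative local supermartingale. Since $Z_v(0)\le1$ and $b\int\sum_v\vartheta_v\le4|\mathcal S|$, (5) follows. ∎

Each $S_i$ decays by at most a factor $e$ in time $1/b$. Thus (4) and (5) prove part 4 of the theorem.

## 4 Transitions between metastable states

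### 4.1 Frozen clocks

Two cores are *neighbours* if they share a sensor. The *environment* of $u$ is the list of values of $u$ and its neighbours. The *unit* of $u$ consists of $u$ and its adjacent sensors.

Fix an environment. When all cores are unanimous, a sensor $j$ with clock one has stationary flip rate

$$z_j=2\gamma_j(1-\gamma_j)\asymp\varepsilon^{|\text{local field of }j|}.$$

Give a handle or port attached to $j$ the *nominal clock* $1+\alpha z_j$. Give every other agent of the unit nominal clock $1$.

The *reference chain* is Glauber dynamics on the unit with these clocks and with the neighbouring cores frozen. It starts at the state $o$ in which $u$ is unanimous and the sensors take their most probable signs. Its *target* is the set where $u$ is unanimous with the opposite sign.

Normalize the Gibbs weight by $\pi(o)=1$. The conductance of a flip from $\sigma$ to $\sigma'$ is its clock times $\pi(\sigma)\pi(\sigma')/(\pi(\sigma)+\pi(\sigma'))$. Let $r$ be the effective conductance between $o$ and the target. Write

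$$r=\varepsilon^{B-\kappa+\chi},\qquad B=(K+D)^2/4+(K+D)D/2 .$$

**Lemma 3.** *(a) The hitting time $H$ of the target satisfies $\mathbb P(H\le t)\le rt$ and $\mathbb EH\le C/r$. If all sensors of the unit have nonzero local field, then $rH$ converges in law to a standard exponential variable.*

*(b) The following bounds hold up to an error $m/100$.*

| Core and environment | Exponent |
|---|---|
| buffer, disagreeing | $\chi\le-W$ |
| buffer, agreeing; or disabled master, agreeing | $\chi\ge9m$ |
| enabled computing, timer or state master, agreeing | $\chi=4m,\ 6m,\ 7m$ respectively |
| any master | $\chi\ge4m-W$ |

*(c) Let $r_\pm$ be the value of $r$ for an enabled, agreeing state master with target sign $\pm$. Then $(1-o(1))e^{2\theta}\le r_+/r_-\le C$, and $r_+=r_-$ if $\theta=0$.*

*Proof.* (a) We use two standard facts about reversible chains [10, Chapter 7]. The time spent at $o$ before $H$ is exponential with rate $r$. The expected time spent at any state $\sigma$ before $H$ is at most $\pi(\sigma)/r$.

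A non-unanimous core has internal energy at least $K$ and at most $2D$ external edges, so these states have total weight $o(1)$. The other non-target states have bounded total weight. If all the sensor fields are nonzero, those other than $o$ have total weight $o(1)$. This proves (a).

(b) Let $Q$ be the sum of the clique spins and $Y$ the sum of the port spins. The internal energy is

$$B-Q^2/4-QY/2 .$$

For an upper bound on $r$, note that every path to the target reaches $Q=0$ by a clique flip. There the internal energy is $B$. Relative to $o$, the energy of the edges at a non-copy sensor can fall by at most its number of edges to $u$. At the copy sensor it cannot fall if the register agrees, and can fall by at most $W$ otherwise.

For a master, the non-copy edges number $O(w)$. Its largest clique clock is $\varepsilon^{\min(m_*,\kappa)-\kappa+O(w)}$, where $m_*$ is the smallest input of a driving sensor. For an agreeing buffer, the clique clocks are bounded and the non-copy edges number at most $W-9m$. Summing conductances over the cut gives all the lower bounds on $\chi$.

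For the upper bounds on $\chi$ we exhibit a path. Suppose $u$ starts at $-1$, and let $\mathcal H$ be the handles of a driving sensor with smallest input. For a disagreeing buffer, first flip the copy sensor, at energy cost $w$. Then proceed as follows.

1. Flip plain agents until $Q=-w$.
2. Flip $D/2$ ports, so that $Y=0$. For a buffer, include the $W$ ports of the copy sensor. All other ports flipped are unused ones.
3. Flip $\mathcal H$, taking $Q$ from $-w$ to $w$.
4. Flip the rest of the core.

Outside step 3, the internal energy is at most $B-w^2/4\le B-6W$, and the external energy rises by at most $2W+O(w)$. These conductances are at least $\varepsilon^{B-4W+O(w)}$, which is more than is needed.

In step 3 the internal energy is at most $B$. The external energy changes by at most $w$ for a master and at most $w-W$ for a buffer. The clocks are $\varepsilon^{m_*-\kappa+O(w)}$, with $m_*=0$ for the buffer. The path has bounded length, so (b) follows.

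(c) Identify the two chains by reversing all signs. A state with $p$ spins flipped relative to $o$ has weight $e^{2\theta p}$ times larger in the chain with target $+$. Its nominal clocks are also at least as large, and larger by at most a constant factor. All states adjacent to $o$ have weight $o(1)$. Hence every conductance ratio lies between $(1-o(1))e^{2\theta}$ and $C$. ∎

Set $T=1/r_+$ and $\tau=T/n$. Then $T\le\varepsilon^{-B}$. The cut bound also gives $1/r\ge\ell^{100}$ in every environment.

### 4.2 Comparison with the game

We use Poisson embedding [11]. Give each agent independent unit Poisson processes $\Pi_i^\pm$ on $(0,\infty)^2$, with coordinates time and height. At a point of $\Pi_i^\pm$, an agent of sign $\mp$ flips if the height is at most its flip rate.

The following auxiliary chains are driven by the same points. Put $\zeta=\alpha^{-1/4}$.

- The *eager* chain is the reference chain with clocks multiplied by $1+\zeta$ for flips towards the target sign and by $1-\zeta$ for flips away from it. The *reluctant* chain exchanges these factors.
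- The *crude* chain lives on the core, with the sensors frozen at the target sign. Flips towards that sign have clock $2$ for plain agents and $\alpha^2$ for the others. Flips away have clock $1/2$.

All three chains are reversible, since these changes amount to additional fields. Lemma 3 holds for the first two with $r$ changed by a factor $1+o(1)$. The cut $Q=0$ shows that the crude chain hits its target by time $t$ with probability at most

$$Ct\alpha^2(\alpha^2/\varepsilon)^{2D}\varepsilon^B\le t\ell\varepsilon^B.\tag{7}$$

Because the interaction is ferromagnetic, the coupling preserves order between two processes whose clocks and boundary spins are correspondingly ordered.

Put $L=\ell^5$. A *slot* is an interval $[t,t+\tau]$ with $t\in\tau\mathbb N$. For each core and environment we start the following *runs* of these chains.

- Crude runs of length $2L$ start at multiples of $L$.
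- *Short* eager runs of length $2\ell^2$ start at multiples of $\ell^2$.
- If $1/r\le\varepsilon^2T$, *long* reluctant runs of length $C_2/r$ follow one another. Such a run *succeeds* if it first hits after more than time $L$. For a large constant $C_2$, this has probability at least $1/3$.
- For an enabled, agreeing state master, an eager and a reluctant run of each sign occupy every slot.

A *slip* of a core is a Poisson point of one of its agents below height $\alpha^2\ell^{-100}$. Slips occur at rate at most $\ell^{-99}$.

The *region* of $(x,\nu)$ consists of the groups within a fixed large distance of $x$, at nonnegative times in $[(\nu-1)T,(\nu+2)T]$. The arguments below look a bounded distance in space and less than $T/2$ in time, so they stay inside the region. For $\nu=0$ we use them only with a unanimous start. We require the following conditions in the region.

**(R1)** $Z_v\le\alpha^{3/2}$ at multiples of $1/b$.

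**(R2)** No core, in the game or in an eager or reluctant run, is disordered throughout an interval $[i\ell,(i+1)\ell]$.

**(R3)** In each such interval, every agent has points of both signs below height $1/4$, and every sensor has at most $\ell^2$ points below height $2$. Every core has at most $C_3$ slips in any interval of length $L$, and none within time $3\ell$ before a point of $\tau\mathbb N$.

**(R4)** Fix a sensor, a value of its local field, and a clock $c'\in\{1,1+\alpha^{-1/3}\}$. Keep its points of each sign that lie below the corresponding flip rate. On every interval of length $t\le\ell^3$, their number of sign alternations is within $\ell^2$ of $c'zt$, where $z$ is the stationary flip rate for clock one.

**(R5)** Suppose a crude run for $u$, started at $iL$, hits at time $t^*$. Then $[iL,(i+3)L]$ contains no slip of a neighbour and no point of $\tau\mathbb N$, and $(t^*,(i+3)L]$ contains no slip of $u$.

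Each condition fails with probability $o(1)$. For (R1) and (R2), use Lemmas 2 and 1. For (R3), use Poisson estimates with $C_3$ large. For (R4), use Bernstein's inequality for the jump count of a two-state chain. By (7), independence and the strong Markov property, (R5) fails with probability at most

$$CT\ell\varepsilon^B\cdot L\ell^{-99}+CnL\ell\varepsilon^B=o(1).$$

**Lemma 4.** *Assume (R1)–(R5).*

*(a) Suppose $u$ switches at time $t$ in the game, or an eager or reluctant run first hits at $t$. Then its neighbours are unanimous and constant on $[t-L/2,t]$, and $t$ is at distance at least $L$ from $\tau\mathbb N$. Switches of $u$ in the game are more than $L$ apart.*

*(b) If $u$ switches at $t$ from some environment, every eager run for that environment covering $[t-\ell^2,t]$ has hit by time $t$.*

*(c) If a reluctant run first hits at $t$, at least $L$ after its start, the game is not in that run's environment throughout $[t-L,t]$.*

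*Proof.* By (R1) and (4), all clocks are at most $\alpha^2$, and $S_u\le C\alpha^{-1/2}$ for every core. In particular, plain agents and sensors have clocks $1+O(\alpha^{-1/2})$.

An ordered core can therefore make a non-corrective flip only at a slip. By (R2) and (R3), a core with no slip during $[t-3\ell,t]$ is unanimous at $t$: it becomes ordered in one grid interval and aligns in the next. It then stays unanimous until its next slip. The same holds in eager and reluctant runs.

(a) The number of slips is bounded, so the core was unanimous with its old sign at some time in $[t-C\ell,t)$. From that time on it is dominated by the crude run started at $iL$, where $t\in[(i+1)L,(i+2)L)$. If $t<L$, use $i=0$. This run has hit by time $t$, and (R5) gives all the assertions.

For (b) and (c), we first check the clocks. Suppose the environment is constant on $[t-\ell^4,t)$, and let $j$ be a sensor of the unit. Split this time interval into pieces of length $\ell^3$.

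In each piece, the cores adjacent to $j$ are unanimous outside boundedly many intervals of length $3\ell$. Those exceptional intervals contribute $O(\ell^2)$ flips of $j$. Elsewhere, the number of flips is within one of the number of alternations among the points below its flip rates. Adding points cannot reduce the number of alternations. By (R4), each piece therefore contains

$$z_j\ell^3\big(1+O(\alpha^{-1/3})\big)+O(\ell^2)$$

flips. The kernel varies by a factor $1+O(1/\alpha)$ on a piece, and flips before $t-\ell^4$ are negligible. Consequently

$$S_j(t-)=\alpha z_j\big(1+O(\alpha^{-1/3})\big)+O(\alpha/\ell).$$

All clocks of the unit are thus within a factor $1\pm\zeta$ of their nominal values.

Now consider (b), assuming the run has not hit before $t$, or (c), assuming the conclusion fails. By (a) and the clock estimate, throughout $[t-\ell^2,t]$ the game has the same boundary spins as the run and has clocks within these bounds.

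Choose a subinterval of length $5\ell$ without a slip of $u$. During its last $2\ell$, both copies of $u$ are unanimous with the old sign. Each sensor receives a point of its preferred sign below height $1/4$, which puts its two copies in the same state. From then on they stay ordered. By the end of the subinterval the two units are ordered, and they remain so until $t$. This proves (b) and gives a contradiction in (c). ∎

### 4.3 Proof of the theorem

**Further conditions.** Write $T_\chi=\varepsilon^{-(B-\kappa+\chi)}$, and put

$$\tau_1=T_{-W+m/10},\qquad \tau_2=T_{4.1m},\qquad \tau_3=T_{6.1m}.$$

Then $\tau_1\ll\tau_2\ll\tau_3\ll\tau$.

**(R6)** Among any $\lceil1/\varepsilon\rceil$ consecutive long runs of one kind, at least one succeeds.

This fails with probability $o(1)$. By Lemma 4(c), an environment with long runs then lasts less than $\varepsilon^{-2}/r$.

By Lemma 4(a,b), distinct switches of a core force hits in disjoint short runs. Each such run hits with probability at most $3\ell^2r$. Hence $p$ switches within time $t$, from environments with rates $r_1,\dots,r_p$, force a pattern of hits whose probability in the region is at most

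$$CTt^{p-1}r_1\cdots r_p .$$

**(R7)** None of the patterns of hits forced by the following events occurs. The probability bounds come from Lemma 3.

| | Event | Probability bound |
|---|---|---|
| (i) | a switch of an agreeing buffer, or of an agreeing disabled master | $C\varepsilon^{1.9m}$ |
| (ii) | $W$ switches of one master within $\tau_1$ | $C\varepsilon^{3mW-W-7m}$ |
| (iii) | two switches of one master within $\tau_1$, the first while agreeing | $C\varepsilon^{0.8m}$ |
| (iv) | two switches of an agreeing timer master within $4\tau_2$ | $C\varepsilon^{0.8m}$ |
| (v) | two switches of one agreeing state master within $\tau$ | $C/n$ |
| (vi) | a switch of an agreeing state master within $12\tau_3$ before a point of $\tau\mathbb N$ | $Cn\tau_3/T$ |

Say that a site *rings* for a given sign in a slot if its reluctant run for that sign hits. The probability is

$$p_\pm=1-e^{-r_\pm\tau}+o(1).$$

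Lemma 3(c) gives the stated bounds on $p_\pm$. The eager run dominates the reluctant run and has the same limiting hitting probability.

**(R8)** In each slot, the eager and reluctant runs of the same site and sign either both hit or both fail to hit. Two distinct sites of $I_x$ never ring in the same slot. If $\nu=0$, site $x$ does not ring in the first slot.

Different state masters have disjoint units, so (R8) fails with probability at most $C/n+o(1)$.

**Faults.** Declare $(x,\nu)$ a fault if any of (R1)–(R8) fails. Every set $\mathcal S$ contains at least $|\mathcal S|/C$ pairs with disjoint regions.

By (5), condition (R1) fails in $p$ disjoint regions with probability at most $(CTbe^{-\alpha})^p$. By Lemma 1, (R2) for the game fails in all of them with probability at most $(CTe^{-\sqrt\ell/2})^p$. The other conditions depend only on the Poisson points in the region, so their failures have joint probability at most $(C/n+o(1))^p$.

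One of these three kinds of failure accounts for at least a third of the regions. A union bound proves part 2, taking first $n$ large and then $\varepsilon$ small.

Let $\eta_x(t)$ be the value of the master $a_x$. Given the past at $t\in\tau\mathbb N$, the events that $x$ rings for sign $-\eta_x(t)$ in the next slot are independent, with probabilities $p_{-\eta_x(t)}$. Using extra randomness, represent them as $\{U_x(t)\le p_{-\eta_x(t)}\}$. This gives part 1.

It remains to prove part 3 in a region without a fault.

**Buffers follow masters.** By (i), a master switches between any two switches of its buffer. By (ii), the environment of a buffer therefore changes only boundedly many times within $\tau_1$.

A disagreement lasting $\tau_1$ would contain a constant environment lasting $\tau_1/C$. This contradicts (R6) and Lemma 3(b). So every disagreement ends within $\tau_1$.

Every disagreement begins with a switch of the master, so (iii) prevents the master from switching again before it ends. Together with (i), this shows that **masters switch only when they are enabled and agree with their buffers**.

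**Computing registers reach their targets.** By (R6), a timer master switches at least once in every interval of length $\tau_1+\tau_3$. By (iv), its switches are more than $4\tau_2$ apart. In any interval of length $10\tau_3$, its buffer therefore holds each sign for a stretch of length $3\tau_2$.

Suppose the state masters in $I_x$ stay constant for time $12\tau_3$. After time $\tau_1$ their buffers are correct and constant. Consider a computing register with target value $\Phi$, and a stretch during which the timer buffer equals $\Phi$.

Within $\tau_1$ the register agrees. If its value is then $-\Phi$, the pattern is nonconstant and its master is enabled. By (R6), the master switches within $\tau_2$, and the buffer follows. Once both equal $\Phi$, the master is disabled for as long as the inputs stay constant.

By (vi), all computing registers thus have their target values at every positive grid time. By (R3), their cores are unanimous there. Hence $A_x$ plays $\eta_x(t)$. At time $0$ this holds by the assumption on the initial state.

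**The update rule.** Consider the slot starting at $t$. By Lemma 4(a,b) and (R8), a state master can switch in this slot only if its site rings for the new sign. If $x$ does not ring for $-\eta_x(t)$, its value is therefore unchanged, as (2) requires.

Suppose it does ring. Then $t>0$, and no other state master in $I_x$ switches in this slot. Until $a_x$ switches, the buffer $f_x'$ equals $F_x(\eta(t))$.

If this equals $\eta_x(t)$, the master is disabled and does not switch. Otherwise it is enabled and agreeing until it switches, and Lemma 4(a,c) forces a switch within the slot. By (v), there is only one. This proves (2), and the theorem. ∎

## 5 Long-time behaviour

**Proof of Corollary 1.** Take $2j+1$ *free* sites with $F_x=-\eta_x$. Add $M$ *followers*, whose rule is minus the majority of the free sites. The graph $G_F$ is connected.

In the stationary automaton (2), the free sites are independent. Each equals $-1$ with probability

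$$\varpi=\frac{p_-}{p_++p_-}\le\frac1{1+e^\theta}.$$

Their majority is $-1$ with probability $P\le[4\varpi(1-\varpi)]^{j+1/2}$. For a follower $x$, balancing its two kinds of flip gives

$$p_-\,\mathbb P(\eta_x=+1,\ \text{majority}=+1)\le p_+P .$$

Therefore

$$\mathbb P(\eta_x=+1)\le P/\varpi\le4\cosh(\theta/2)^{-(2j-1)} .$$

Choose $j$ to make this small. Then choose $M$ so large that the sets $A_x$ of the followers contain almost all agents.

Since $c\le np_\pm\le2$, in $n$ steps the automaton moves from any state to the state with free sites $+1$ and followers $-1$, with probability bounded below independently of $n$ and $\varepsilon$. It thus approaches stationarity within a number of periods $T$ that is independent of $n$ and $\varepsilon$.

Apply the theorem with a fault parameter so small that this many consecutive periods are fault-free with high probability. Shifting the grid covers all large times.

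For $\mu=0$, the Gibbs probability that all agents play $+1$ tends to $1/(1+e^{-\theta|G_F|})$ as $\varepsilon\to0$. This exceeds $1-\delta$ for large $M$. ∎

For Corollary 2 we use Toom's theorem [8, Theorems 5 and 6] in the following form. Let $E_1,E_2,E_3\subset\mathbb Z^2$ be finite sets whose convex hulls have empty intersection. Start with all sites good. Suppose $v$ is good whenever some $v+E_i$ was entirely good one step earlier, except on a random set of space-time errors. Suppose each finite set $\mathcal S$ consists of errors with probability at most $\delta'^{|\mathcal S|}$. Then the probability that a site is bad tends to zero with $\delta'$, uniformly in time.

**Proof of Corollary 2.** We use a block argument in the manner of [12]. Take $k=3$ and

$$F_x=\operatorname{maj}(\eta_x,-\eta_{x+e_1},-\eta_{x+e_2}),$$

and make the construction in the same way at every site. Call a site *good* if it has its initial sign. On updating, a site takes the majority status of itself and its northern and eastern neighbours.

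Use blocks of side $M$ and time steps $T'=AMT$, with $A$ an integer. For a block, consider the square of $(R+1)^2$ blocks that has it as south-western corner. Declare an error in a time step if any of the following occurs.

1. Some north-east path of $RM$ sites starting in the block has variables $U\le p_+$ at strictly decreasing times. This has probability at most $M^2(4eA/R)^{RM}$.
2. Some south-west path between opposite corners of the block fails to have variables $U\le p_-$ at strictly increasing times. This has probability at most $4^M\mathbb P(\operatorname{Bin}(AMn,p_-)<2M)$.
3. The square contains a fault.

Choose $A$ large in terms of $c$, and then $R>4eA$. The first two probabilities tend to zero as $M\to\infty$, uniformly in $n$ and $\varepsilon$, and these events have finite-range dependence. For fixed $M$, the theorem controls the third event. The errors thus satisfy Toom's hypothesis with $\delta'$ as small as we wish.

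Without an error, the final state of the block is unchanged if all sites outside the square are taken to be permanently good. A good column of blocks extending north then stays good, and so does a good row extending east. If all the other blocks of the square are good, they stay good, and the absence of event 2 makes the corner block good.

Toom's theorem therefore applies with

$$E_1=\{0\}\times\{0,\dots,R\},\quad E_2=\{0,\dots,R\}\times\{0\},\quad E_3=\{0,\dots,R\}^2\setminus\{(0,0)\}.$$

For fixed $t$, only finitely many blocks are relevant, and they embed in every sufficiently large torus. Part 3 of the theorem transfers the conclusion from $\eta_x$ to $A_x$. The opposite checkerboard is treated identically. ∎

## 6 Conclusion

The unchanged equilibria found in [1, 2] do not extend to general graphs. With identical ferromagnetic agents, spillover acting only on revision times can implement any asynchronous automaton. It can reverse equilibrium selection and can sustain antiferromagnetic order.

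The graphs used here are specially built and have very large, though bounded, degree. The proof needs low temperature, with $\mu$ and $b/\mu$ small powers of $e^{-2\beta J}$ in size, and a field at most of the order of the temperature. It does not decide which of these effects occur on the square lattice, or when $\mu$ and $b$ are held fixed.
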